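# On Tractable Task Losses for Structured Prediction with Convex Surrogates

Claude

*Autonomous unpublished manuscript*

## Abstract

We characterize the sequence-labeling losses that can be learned efficiently with convex surrogates, measuring efficiency by the normalized calibration function of Osokin, Bach and Lacoste-Julien. A loss that depends on which of $T$ positions are mislabeled is a signed mixture of block 0-1 losses, each attached to a set of positions. Let $v$ be the VC dimension of these sets. For monotone losses with polynomially bounded integer values, we show that the best constant achievable by any convex surrogate, in any dimension and with any decoder, lies between $2^{\Omega(v)}/\mathrm{poly}(T)$ and $(4T/v)^{O(v)}$. The lower bound needs $4T$ symbols, or three if the loss is strictly monotone. Up to quasi-polynomial factors, the tractable losses in this class are therefore exactly the sparse mixtures of block 0-1 losses, and least squares learns all of them. We show that the quasi-polynomial gap is necessary. We also find the exact boundary of polynomial tractability for functions of the Hamming distance and for finite-state losses.

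## 1 Introduction

A structured predictor outputs many labels at once, and a task loss scores them jointly. Training usually replaces this loss by a convex surrogate. As there are exponentially many outputs, consistency of the surrogate says little on its own: the constants in the resulting guarantee can be exponentially large.

Osokin, Bach and Lacoste-Julien [15] made this concern precise. They normalized the calibration function of a surrogate by the constants of stochastic gradient descent, and obtained a bound on the number of iterations and examples needed to learn. They computed this bound for a quadratic surrogate and a few losses, and concluded that some task losses are intrinsically harder than others. Their work leaves two questions.

1. Which property of a task loss makes it tractable?
2. When least squares is inefficient, can another convex surrogate, possibly an inconsistent one, do much better?

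Later work gave sharper upper bounds for quadratic surrogates [14, 19] and lower bounds on the dimension of exactly consistent surrogates [11, 16, 21]. Neither type of result settles these questions. An upper bound concerns one surrogate, and a surrogate of exponential dimension can still have small constants.

**Contributions.** We answer both questions for monotone losses that count errors in an arbitrary position-dependent way. This class contains the 0-1, Hamming and mixed losses, segment-level errors, thresholded errors and run lengths.

- We introduce the *block dimension* of a loss and prove that it determines the exponent of the optimal learning complexity up to a logarithmic factor (Theorem 4). The lower bound holds for all convex surrogates and all decoders, and the surrogate may change with the target accuracy.
- We deduce that least squares is universal up to a quasi-polynomial (Corollary 7). The key step is a weighted Sauer–Shelah lemma for the coefficients of a bounded polynomial (Lemma 6).
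- For functions of the Hamming distance, we show that polynomial complexity is equivalent to block dimension $O(\log T)$ (Theorem 8). This requires a new non-quadratic convex surrogate, and shows that Corollary 7 cannot be made polynomial.
- For losses computed by weighted automata, we prove a dichotomy: either least squares has polynomial constants, or every convex surrogate has exponential ones (Theorem 9).

The rank of the loss matrix, suggested in [15] as an indicator of difficulty, does not determine tractability. The 0-1 loss has full rank and block dimension one.

Section 2 describes the setting and Section 3 gives the characterization. Section 4 treats specific families of losses. Section 5 discusses earlier work, and the remaining proofs are in the appendix.

## 2 Structured prediction setup

### 2.1 Task losses

Let $\Sigma=\{0,\dots,s-1\}$ and $[T]=\{1,\dots,T\}$, with $s,T\ge2$. A prediction is one of the $k=s^T$ strings $a\in\Sigma^T$. A label is a pair $z=(y,\tau)$, where $y\in\Sigma^T$ and $\tau$ is an optional *annotation* from a finite set. An annotation might specify the true segment boundaries, or the positions to be scored. We write $[P]$ for the indicator of a statement $P$, and $d(a,y)$ for the Hamming distance.

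We study losses of the form
$$L(a,z)=g_\tau\big(I(a,y)\big),\qquad I(a,y):=\{t:a_t=y_t\},\qquad g_\tau:2^{[T]}\to[0,1].$$
Each $g_\tau$ has a unique Möbius expansion
$$g_\tau(I)=\sum_{S\subseteq I}c_\tau(S),\qquad c_\tau(S)=\sum_{B\subseteq S}(-1)^{|S\setminus B|}g_\tau(B).$$
Equivalently,
$$L(a,z)=g_\tau([T])-\sum_{S\ne\emptyset}c_\tau(S)\,[a_S\ne y_S].\tag{1}$$
The term $[a_S\neq y_S]$ is the block 0-1 loss in which strings are grouped by their symbols on $S$. Thus $L$ is a signed mixture of block 0-1 losses.

The *traces* of a set family on $V\subseteq[T]$ are the intersections of its members with $V$. Its VC dimension is the largest size of a set $V$ all of whose subsets are traces.

**Definition 1 (Block dimension and weight).** Let $\mathcal S$ consist of $\emptyset$ and all sets $S$ with $c_\tau(S)\ne0$ for some $\tau$. The *block dimension* $v$ of $L$ is the VC dimension of $\mathcal S$. The *weight* of $L$ is
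$$W:=\sum_{S\ne\emptyset}\bar c_S,\qquad \bar c_S:=\max_\tau|c_\tau(S)|.$$

Losses with $v=0$ do not depend on the prediction, so we assume $v\ge1$. Our lower bounds use the following assumption, which the upper bounds do not need.

**Assumption 2 (Admissible loss with resolution $R\ge1$).**

1. Every $g_\tau$ is non-increasing, so correcting a position never increases the loss.
2. Every nonzero $c_\tau(S)$ with $S\neq\emptyset$ satisfies $|c_\tau(S)|\ge1/R$.
3. Either $s\ge4T$, or $s\ge3$ and correcting a position always decreases the loss by at least $1/R$.

Item 2 holds for any loss with values in $\{0,1,\dots,R\}$ after division by $R$.

### 2.2 Learning complexity

A *convex surrogate* consists of:

- a compact convex set $\mathcal F$ inside a Euclidean ball of radius $D$, in any finite dimension;
- convex $M$-Lipschitz functions $\Phi(\cdot,z):\mathcal F\to\mathbb R$, one per label;
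- an arbitrary decoder $\mathrm{pred}:\mathcal F\to\Sigma^T$.

For a label distribution $q$, put $\ell(a,q)=\mathbb E_qL(a,z)$ and $\phi(f,q)=\mathbb E_q\Phi(f,z)$. Let $\delta\ell(a,q)$ and $\delta\phi(f,q)$ be their excesses over the minima on $\Sigma^T$ and $\mathcal F$. The *calibration function* is
$$H(\varepsilon):=\inf\{\delta\phi(f,q):\ \delta\ell(\mathrm{pred}(f),q)\ge\varepsilon\}.$$

Let $\check H:[0,1]\to[0,\infty)$ be a convex non-decreasing lower bound on $H$. By [15, Theorem 6], averaged stochastic gradient descent has expected excess task risk below $\varepsilon$ after more than $4D^2M^2/\check H(\varepsilon)^2$ steps. We optimize this guarantee over all convex surrogates and all such $\check H$ with $\check H(\varepsilon)>0$:
$$N_L(\varepsilon):=\inf\frac{4D^2M^2}{\check H(\varepsilon)^2},\qquad K_p(L):=\sup_{0<\varepsilon\le1}\varepsilon^pN_L(\varepsilon).\tag{2}$$
Thus $K_p$ is the best constant in a guarantee of the form $K\varepsilon^{-p}$. The bounds in [15] have $p=4$. The infimum is taken separately for each $\varepsilon$, so it includes surrogates that are consistent only up to a positive level.

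Definition (2) is the setting of [15] with a constant input, which is enough for lower bounds. For the quadratic surrogate we also give the bound with general inputs. As in [15], we count gradient steps and examples, and not the cost of decoding.

## 3 Characterization of tractable losses

### 3.1 Quadratic surrogate

The expansion (1) factorizes the loss, so the standard least-squares argument [4, 14, 17] applies. Index coordinates by pairs $(S,\sigma)$ with $\emptyset\ne S\in\mathcal S$ and $\sigma\in\Sigma^S$. For every $S$, let $F_a$ have entry $\sqrt{\bar c_S}$ at $(S,a_S)$, and let $\psi(z)$ have entry $-c_\tau(S)/\sqrt{\bar c_S}$ at $(S,y_S)$. All other entries are zero. Define
$$\Phi_{\rm quad}(f,z):=\tfrac12\|f-\psi(z)\|^2,\qquad \mathrm{pred}(f)\in\arg\max_a\langle F_a,f\rangle.\tag{3}$$

**Proposition 3 (Upper bound by the weight).** The surrogate (3) satisfies $H(\varepsilon)\ge\varepsilon^2/(4W)$, and it gives $N_L(\varepsilon)\le256W^4\varepsilon^{-4}$.

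*Proof.* We have $L(a,z)=c_\tau(\emptyset)-\langle F_a,\psi(z)\rangle$, with $\|F_a\|^2=W$ and $\|\psi(z)\|^2\le W$. Take $\mathcal F$ to be the ball of radius $D=\sqrt W$, so that $M=2\sqrt W$. With $\mu=\mathbb E_q\psi(z)$, the excess surrogate risk is $\delta\phi=\frac12\|f-\mu\|^2$. If $a=\mathrm{pred}(f)$ and $a^*$ is optimal for $q$, then
$$\delta\ell(a,q)=\langle F_{a^*}-F_a,\mu\rangle\le\langle F_{a^*}-F_a,\mu-f\rangle\le\sqrt{2W}\sqrt{2\,\delta\phi}.$$
The last step uses $\langle F_{a^*},F_a\rangle\ge0$. Substitution into (2) finishes the proof. ∎

**General inputs.** Assume, as in [15, Appendix F], that the conditional probabilities $x\mapsto q_z(x)$ lie in a reproducing kernel Hilbert space and that their norms sum to at most $Q$. Scale the feature map to have norm at most one. The optimal regression operator then has Hilbert–Schmidt norm at most $Q\sqrt W$. On the ball of this radius, the stochastic gradients have norm at most $(Q+1)\sqrt W$. The calibration inequality above holds for all $f$, so the iteration bound becomes $64Q^2(Q+1)^2W^4\varepsilon^{-4}$.

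For the 0-1 loss, $W=1$ and (3) is the usual one-hot regression. The surrogate of [15] differs from it only by a scaling and a shift by the all-ones vector. That shift causes the dependence on $k$ in their bound.

### 3.2 Main theorem

**Theorem 4 (Characterization).** Let $L$ be admissible, with resolution $R$ and block dimension $v$. For every $p\ge4$,
$$\frac{2^{\,v/2^{p+1}}}{(12R^2)^p}\ \le\ K_p(L)\ \le\ 256\,W^4\ \le\ 256\Big(\frac{4T}{v}\Big)^{12v}.\tag{4}$$
Moreover, for every integer $1\le j\le v$,
$$N_L\Big(\frac{2^{-j}}{3R^2}\Big)\ \ge\ \binom vj.\tag{5}$$
The upper bounds hold without Assumption 2.

The proof rests on two lemmas, proved in Appendices A and B. The first turns each trace of $\mathcal S$ into an orthogonal direction that a surrogate has to detect.

**Lemma 5 (Traces force hardness).** Let $L$ be admissible. If $\mathcal S$ has $n\ge1$ distinct nonempty traces of size at most $j$ on some set $V$, then $N_L\big(2^{-j}/(3R^2)\big)\ge n$.

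The Sauer–Shelah lemma [18] gives $|\mathcal S|\le(eT/v)^v$. This bounds the number of terms in (1), but leaves open whether they have huge weights that cancel. The second lemma rules this out.

**Lemma 6 (Weighted Sauer–Shelah lemma).** Suppose that the Möbius coefficients $c$ of $g:2^{[T]}\to[-1,1]$ are supported on a family of VC dimension at most $v$. Then
$$\sum_S|c(S)|\le9^v\max\Big\{1,\binom T{2v}\Big\}.$$

*Proof of Theorem 4.* Since $v\le T$, Lemma 6 gives $\bar c_S\le(3eT/2v)^{2v}$ for every $S$. Hence
$$W\le(eT/v)^v(3eT/2v)^{2v}\le(4T/v)^{3v},$$
and Proposition 3 gives the upper bounds.

Lemma 5, applied to a shattered set of size $v$, gives (5). Therefore $K_p\ge(3R^2)^{-p}\big(v/(2^pj)\big)^j$ for $1\le j\le v$. If $v\ge2^{p+1}$, take $j=\lfloor v/2^{p+1}\rfloor$ to get $K_p\ge(3R^2)^{-p}2^j$. Otherwise take $j=1$ to get $K_p\ge(6R^2)^{-p}$. In both cases the lower bound in (4) follows. ∎

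Call a quantity *quasi-polynomial* if it is at most $2^{(\log T)^{O(1)}}$.

**Corollary 7 (Universality of least squares).** If $L$ is admissible and $K_p(L)\le K$, with $p\ge4$ and $K\ge2$, then
$$|\mathcal S|,\ W\ \le\ (KR)^{C_p\log T},$$
where $C_p$ depends only on $p$. For a sequence of admissible losses with $R\le\mathrm{poly}(T)$, the following are equivalent:

1. $K_p$ is quasi-polynomial for some fixed $p\ge4$.
2. The block dimension is polylogarithmic.
3. The mixture (1) involves quasi-polynomially many block 0-1 losses.
4. The constant $256W^4$ of the consistent quadratic surrogate (3) is quasi-polynomial.

For such a sequence and fixed $p\ge4$, we also have $K_p=2^{\Omega(T)}$ if and only if $v=\Omega(T)$.

*Proof.* The lower bound in (4) gives $v\le2^{p+1}\log_2\big(K(12R^2)^p\big)$. All claims follow from this, from (4), and from $2^v\le|\mathcal S|\le(eT/v)^v$. ∎

**Role of the accuracy.** The exponential lower bound on $K_p$ uses exponentially small $\varepsilon$. By (5), hardness also appears much earlier. If $v=T^{\Omega(1)}$, then $N_L(\varepsilon)\ge T^{\Omega(\log T)}$ at $\varepsilon=1/(3R^2T)$. Appendix A also shows that the same distributions are hard for statistical query algorithms, so the obstruction is not specific to calibration functions.

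**Role of the alphabet.** The lower bound fails for $s=2$. The loss
$$\frac{d(a,y)+\frac12[d(a,y)\text{ is odd}]}{T+1}$$
is strictly monotone, with resolution $2T+2$ and $v=T$. On binary strings, it is a constant plus a combination of $T+1$ products $\chi(a)\chi(y)$ of $\pm1$-valued functions, with total weight at most one. Least squares on these features has complexity $O(\varepsilon^{-4})$. With three symbols, Theorem 4 gives the same loss an exponential constant.

## 4 Analysis for specific losses

**Examples.** The table lists block dimensions, computed in Appendix E, and their consequences for $s=4T$. Counts are divided by $T$.

| Task loss | Block dimension | Optimal constant |
|---|---|---|
| 0-1, block 0-1, Hamming | $1$ | $O(1)$ |
| Number of wrong aligned $n$-grams | $\le2$ | $O(1)$ |
| Number of wrong annotated segments | $\le2$ | polynomial |
| More than $j$ errors | $j+1$ | polynomial iff $j=O(\log T)$ |
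| Longest run of errors | $\ge\lfloor T/3\rfloor-1$ | $2^{\Theta(T)}$ |
| $T$ minus the longest correct run | $\ge T/2$ | $2^{\Theta(T)}$ |
| Number of errors in the worse half ($T$ even) | $\ge T/2$ | $2^{\Theta(T)}$ |
| 0-1 loss on an arbitrary annotated subset | $T$ | $2^{\Theta(T)}$ |

**Tightness of the upper bound.** Let the annotation be any set $\tau$ of $v\le T/2$ positions, and let $L=[a_\tau\ne y_\tau]$ with $s\ge4T$. This loss has block dimension $v$ and $R=1$. Lemma 5 with $V=[T]$ gives $K_p\ge3^{-p}\big(T/(2^pv)\big)^v$. The dependence on $T/v$ in (4) is therefore necessary.

**Functions of the Hamming distance.** These losses lie at the other end of (4).

**Theorem 8 (Functions of the Hamming distance).** There is an absolute constant $C$ such that every loss depending only on $d(a,y)$ satisfies
$$N_L(\varepsilon)\le\big(2^v(1+\ln k)/\varepsilon\big)^C,\qquad0<\varepsilon\le1.$$
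For a sequence of such losses that are admissible with $R,\log s\le\mathrm{poly}(T)$, the following are equivalent:

1. $N_L(\varepsilon)\le\mathrm{poly}(T,1/\varepsilon)$.
2. $v=O(\log T)$.
3. For some $j=O(\log T)$, the loss agrees with a polynomial in $d(a,y)$ of degree at most $j$ whenever $d(a,y)>j$.

The proof is in Appendix C. The surrogate fits an exponential family to the labels and, at the same time, regresses features that describe each label relative to a reference string from the fitted model. The regression target depends on the model parameters, yet the whole objective is jointly convex.

For example, take the loss $[d(a,y)>\lfloor\log_2T\rfloor]$ with $s=4T$. It has polynomial $K_p$ for an absolute constant $p$, whereas $W$ and $|\mathcal S|$ are $T^{\Omega(\log T)}$. Hence the factor $\log T$ in Corollary 7 is optimal.

**Finite-state losses.** Let $x\in\{0,1\}^T$ be the indicator of the correct positions. A weighted automaton computes
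$$G(x)=\alpha^\top A_{x_1}\cdots A_{x_T}\beta,\tag{6}$$
where the real vectors $\alpha,\beta$ and matrices $A_0,A_1$ do not depend on $T$. This covers every deterministic finite automaton that reads $x$ and pays costs on its transitions and final state.

**Theorem 9 (Finite-state dichotomy).** Suppose that (6) takes values in $\{0,\dots,R_T\}$ on strings of length $T$, with $R_T\le\mathrm{poly}(T)$. Suppose also that $L_T=G/R_T$ is admissible with resolution $R_T$. Then exactly one of the following holds.

1. The block dimension is bounded, and the quadratic surrogate (3) has complexity $\mathrm{poly}(T)\,\varepsilon^{-4}$.
2. Along an infinite sequence of lengths, $v=\Omega(T)$ and $K_p(L_T)=2^{\Omega(T)}$ for every fixed $p\ge4$.

The proof is in Appendix D.

## 5 Related works

**Quadratic surrogates.** Ramaswamy et al. [17] and Ciliberto et al. [4] built consistent least-squares surrogates from factorizations of the loss. Nowak-Vila et al. [14] obtained sharp constants for many losses and removed constant offsets from the factorization. Proposition 3 is an instance of this approach. The normalization in (2) comes from [15], and Struminsky et al. [19] applied it to inconsistent quadratic surrogates. We follow [19] in measuring excess task risk against all predictions.

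**Calibration dimension.** Ramaswamy and Agarwal [16] and Finocchiaro et al. [11] bound the dimension of consistent convex surrogates by examining subgradients at a minimizer. Lemma 5 starts from the same optimality condition, but uses the norms of the subgradients in place of their dimension. Zhang [21] shows that exact consistency for the Jaccard loss needs exponential dimension, while approximate consistency does not.

**Set-function and automaton losses.** Yu and Blaschko [20] proposed the Lovász hinge for submodular functions of the error set. It is inconsistent unless the function is modular [10]. Cortes et al. [5] study gradient computation for losses represented by transducers. These works concern particular surrogates.

**Statistical queries.** Lower bounds from uncorrelated parities go back to Blum et al. [2], and Feldman [7] used short parities to prove hardness of agnostically learning conjunctions. Feldman, Guzmán and Vempala [9] turned statistical query bounds into bounds on convex relaxations; see [8] for a general theory. We borrow these ideas. Our addition is a construction that extracts the parities from an arbitrary admissible loss and keeps its other terms from masking them. Theorem 8 is close in spirit to the advantage of adaptive over non-adaptive queries in convex optimization [6].

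**Sparse polynomials.** Chattopadhyay, Dahiya and Lovett [3] relate exact and approximate sparsity of Boolean functions by passing from many monomials to restrictions of full degree. The first step of Appendix A is of this type. Knop et al. [13, Claim 6.4] bound the coefficient norm of a Boolean function with $m$ monomials by $T^{O(\log^5m)}$. Lemma 6 gives $T^{O(\log m)}$ for every function bounded by one. Its proof uses the edge-density bound of Haussler, Littlestone and Warmuth [12].

## 6 Conclusion

For admissible sequence losses, one combinatorial parameter governs the best normalized calibration guarantee of any convex surrogate. When the block dimension is small, least squares on block indicators is efficient. When it is large, no choice of convex surrogate, score space or decoder gives polynomial complexity.

The classification does not cover binary alphabets, losses with very small nonzero mixture weights, or alignment-based losses such as edit distance. It also leaves open the complexity at accuracies coarser than $1/R^2$ and the cost of decoding.

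## References

[1] J. Berstel and C. Reutenauer. *Noncommutative Rational Series with Applications*. Cambridge University Press, 2011.

[2] A. Blum, M. Furst, J. Jackson, M. Kearns, Y. Mansour and S. Rudich. Weakly learning DNF and characterizing statistical query learning using Fourier analysis. STOC, 1994.

[3] A. Chattopadhyay, Y. Dahiya and S. Lovett. Restriction trees for sparsity and applications. ECCC TR25-172, 2025. See also arXiv:2507.13963.

[4] C. Ciliberto, L. Rosasco and A. Rudi. A consistent regularization approach for structured prediction. NIPS, 2016.

[5] C. Cortes, V. Kuznetsov, M. Mohri, D. Storcheus and S. Yang. Efficient gradient computation for structured output learning with rational and tropical losses. NeurIPS, 2018.

[6] Y. Dagan and V. Feldman. Interaction is necessary for distributed learning with privacy or communication constraints. STOC, 2020.

[7] V. Feldman. A complete characterization of statistical query learning with applications to evolvability. *J. Comput. Syst. Sci.*, 2012.

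[8] V. Feldman. A general characterization of the statistical query complexity. COLT, 2017.

[9] V. Feldman, C. Guzmán and S. Vempala. Statistical query algorithms for mean vector estimation and stochastic convex optimization. SODA, 2017.

[10] J. Finocchiaro, R. Frongillo and E. Nueve. The structured abstain problem and the Lovász hinge. COLT, 2022.

[11] J. Finocchiaro, R. Frongillo and B. Waggoner. Unifying lower bounds on prediction dimension of consistent convex surrogates. arXiv:2102.08218, 2021.

[12] D. Haussler, N. Littlestone and M. Warmuth. Predicting $\{0,1\}$-functions on randomly drawn points. *Information and Computation*, 1994.

[13] A. Knop, S. Lovett, S. McGuire and W. Yuan. Log-rank and lifting for AND-functions. STOC, 2021. arXiv:2010.08994.

[14] A. Nowak-Vila, F. Bach and A. Rudi. Sharp analysis of learning with discrete losses. AISTATS, 2019.

[15] A. Osokin, F. Bach and S. Lacoste-Julien. On structured prediction theory with calibrated convex surrogate losses. NIPS, 2017.

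[16] H. Ramaswamy and S. Agarwal. Convex calibration dimension for multiclass loss matrices. *JMLR*, 2016.

[17] H. Ramaswamy, S. Agarwal and A. Tewari. Convex calibrated surrogates for low-rank loss matrices with applications to subset ranking losses. NIPS, 2013.

[18] N. Sauer. On the density of families of sets. *J. Combin. Theory Ser. A*, 1972.

[19] K. Struminsky, S. Lacoste-Julien and A. Osokin. Quantifying learning guarantees for convex but inconsistent surrogates. NeurIPS, 2018.

[20] J. Yu and M. Blaschko. Learning submodular losses with the Lovász hinge. ICML, 2015.

[21] M. Zhang. Exponential convex calibration dimension for the multi-label Jaccard measure. arXiv:2608.13549, 2026.

# Supplementary Material (Appendix)

## Outline

- Section A: the lower bound for all convex surrogates (Lemma 5).
- Section B: the weighted Sauer–Shelah lemma (Lemma 6).
- Section C: functions of the Hamming distance (Theorem 8).
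- Section D: finite-state losses (Theorem 9).
- Section E: block dimensions of the examples.

## A Lower bound for all convex surrogates

We prove Lemma 5. Let $A_1,\dots,A_n\subseteq V$ be the given traces, and set
$$\rho:=\frac1{3R},\qquad\varepsilon:=\frac{\rho\,2^{-j}}R,\qquad\Omega:=\{w\in\{0,1\}^T:\ w_t=0\text{ for }t\notin V\}.$$
We construct a distribution for which all strings in $\Omega$ are optimal, and then perturb it in favor of a hidden $w\in\Omega$.

**Step 1: isolating one coefficient.** For each $i$, choose $\tau_i$ and $S_i$ with $S_i\cap V=A_i$ and $c_i:=c_{\tau_i}(S_i)\ne0$. For this $\tau_i$, take $S_i$ to be inclusion-minimal with these properties. Put $U_i=S_i\setminus V$.

Let $\nu_i$ be the distribution of $(y,\tau_i)$ in which the coordinates of $y$ are independent and

- $y_t$ is uniform on $\{0,1\}$ for $t\in A_i$;
- $y_t=0$ for $t\in U_i$;
- $y_t$ is uniform on $\Sigma\setminus\{0,1\}$ for $t\notin S_i$.

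For every $w\in\Omega$, the set $I(w,y)$ is then the union of $U_i$ and a uniform subset of $A_i$. In particular, $\ell(w,\nu_i)$ does not depend on $w\in\Omega$.

Write $\chi_i(y)=(-1)^{\sum_{t\in A_i}y_t}$. On the support of $\nu_i$, we have $\chi_i(w)\chi_i(y)=(-1)^{|A_i\setminus I(w,y)|}$. Therefore
$$
\begin{aligned}
\mathbb E_{\nu_i}\big[\chi_i(w)\chi_i(y)L(w,z)\big]
&=2^{-|A_i|}\sum_{B\subseteq A_i}(-1)^{|A_i\setminus B|}g_{\tau_i}(U_i\cup B)\\
&=2^{-|A_i|}\sum_{U\subseteq U_i}c_{\tau_i}(A_i\cup U)=2^{-|A_i|}c_i.
\end{aligned}\tag{7}
$$
The last equality follows from the minimality of $S_i$.

**Step 2: making all of $\Omega$ optimal.** Let $\bar\nu=\frac1n\sum_i\nu_i$. We construct a distribution $q^\circ\ge\rho\bar\nu$ such that every $w\in\Omega$ minimizes $\ell(\cdot,q^\circ)$ over $\Sigma^T$. There is one construction for each case of Assumption 2, item 3.

*Large alphabet.* Define $\nu_i'$ like $\nu_i$, but with the coordinates outside $S_i$ uniform on all of $\Sigma$. Since $(1-2/s)^T\ge1/2$, we have $\nu_i'\ge\nu_i/2$. Under $\nu'_i$, the positions of any fixed prediction are correct independently. A string $w\in\Omega$ maximizes the probability of being correct at every position. By monotonicity, it minimizes $\ell(\cdot,\nu_i')$. Take $q^\circ=\frac1n\sum_i\nu_i'$.

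*Strictly monotone loss.* Let $\pi$ have $y$ uniform on $\Omega$ and any fixed annotation. Take $q^\circ=(1-\rho)\pi+\rho\bar\nu$, under which all strings in $\Omega$ have the same risk. Given $a\notin\Omega$, replace by $0$ each coordinate that violates membership in $\Omega$, and call the result $w$. Under $\pi$, a changed coordinate was never correct and is now correct with probability at least $1/2$. Hence
$$\ell(a,q^\circ)-\ell(w,q^\circ)\ge\frac{1-\rho}{2R}-\rho\ge0.$$

**Step 3: hiding a better prediction.** For $w\in\Omega$, define
$$q_w(z):=q^\circ(z)-\frac\rho n\sum_{i=1}^n\operatorname{sign}(c_i)\,\chi_i(w)\chi_i(y)\,\nu_i(z).$$
This is a probability distribution, because $q^\circ\ge\rho\bar\nu$ and $\mathbb E_{\nu_i}\chi_i(y)=0$. By (7) and $|c_i|\ge1/R$,
$$\ell(w,q_w)\le\ell(w,q^\circ)-\varepsilon.$$

Now let $w$ be uniform on $\Omega$. The sets $A_i$ are distinct and nonempty, so the signs $\chi_i(w)$ are centered and orthonormal. In particular $\mathbb E_wq_w=q^\circ$. By Step 2, every fixed prediction $a$ satisfies
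$$\mathbb E_w\,\delta\ell(a,q_w)\ge\ell(a,q^\circ)-\mathbb E_w\,\ell(w,q_w)\ge\varepsilon.\tag{8}$$
For any vectors $G_z$ of norm at most $M$, orthonormality gives
$$\mathbb E_w\big\|\mathbb E_{q_w}G_z-\mathbb E_{q^\circ}G_z\big\|^2=\frac{\rho^2}{n^2}\sum_{i=1}^n\big\|\mathbb E_{\nu_i}[\chi_i(y)G_z]\big\|^2\le\frac{M^2}n.\tag{9}$$

**Step 4: bounding the calibration function.** Take any convex surrogate. Extend each $\Phi(\cdot,z)$ to the ambient space by
$$f\mapsto\min_{f'\in\mathcal F}\{\Phi(f',z)+M\|f-f'\|\}.$$
The extension is convex and $M$-Lipschitz. Let $f^\circ$ minimize $\phi(\cdot,q^\circ)$ on $\mathcal F$. The optimality condition and the subdifferential sum rule give subgradients $G_z\in\partial\Phi(f^\circ,z)$ such that $\langle\mathbb E_{q^\circ}G_z,f-f^\circ\rangle\ge0$ for all $f\in\mathcal F$. They have norm at most $M$. For every $f\in\mathcal F$,
$$\phi(f^\circ,q_w)-\phi(f,q_w)\le\langle\mathbb E_{q_w}G_z,f^\circ-f\rangle\le2D\,\|\mathbb E_{q_w}G_z-\mathbb E_{q^\circ}G_z\|.$$
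Apply (8) to $a=\mathrm{pred}(f^\circ)$, then Jensen's inequality, then (9):
$$\check H(\varepsilon)\le\mathbb E_w\check H\big(\delta\ell(a,q_w)\big)\le\mathbb E_w\,\delta\phi(f^\circ,q_w)\le\frac{2DM}{\sqrt n}.$$
Thus $4D^2M^2/\check H(\varepsilon)^2\ge n$. ∎

**Remark.** Consider an algorithm that adaptively requests $m$ expectations of $[-1,1]$-valued functions of the label, each to tolerance $\eta$. Answer with the expectation under $q^\circ$ whenever this is valid. Fix the random bits of the algorithm. By (9) and Chebyshev's inequality, its run differs from the run on $q^\circ$ for at most a fraction $m/(n\eta^2)$ of the strings $w$. By (8), its average excess risk is at least $\varepsilon-m/(n\eta^2)$. Excess risk $\varepsilon/2$ therefore requires $m/\eta^2\ge n\varepsilon/2$.

## B Weighted Sauer–Shelah lemma

We prove Lemma 6. Call two sets *adjacent* if they differ in one element. We use the following result of [12]: a family $\mathcal A$ of VC dimension at most $v$ contains at most $v|\mathcal A|$ unordered adjacent pairs.

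Apply it to the level sets $\mathcal A_u=\{S:|c(S)|>u\}$ and integrate over $u>0$:
$$\sum_{\{S,S'\}\text{ adjacent}}\min\{|c(S)|,|c(S')|\}\le v\int_0^\infty|\mathcal A_u|\,du=v\|c\|_1.\tag{10}$$

We argue by induction on $T$. If $T\le2v$, then $|c(S)|\le2^{|S|}$ gives $\|c\|_1\le3^T\le9^v$.

Let $T>2v$. For each $t$, consider the function $I\mapsto g(I\cup\{t\})$ on subsets of $[T]\setminus\{t\}$. It is bounded by one, and its coefficients are
$$c^t(S)=c(S)+c(S\cup\{t\}).$$
Their support consists of traces of the support of $c$, so it has VC dimension at most $v$. By induction, $\|c^t\|_1\le9^v\binom{T-1}{2v}$.

Now use $|x+x'|\ge|x|+|x'|-2\min\{|x|,|x'|\}$ and sum over $S$ and $t$. Each adjacent pair occurs once, so (10) gives
$$\sum_{t=1}^T\|c^t\|_1\ge(T-2v)\|c\|_1.$$
Consequently,
$$\|c\|_1\le\frac T{T-2v}\,9^v\binom{T-1}{2v}=9^v\binom T{2v}.\qquad∎$$

## C Functions of the Hamming distance

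There are no annotations in this section. Put $B=1+\ln k$.

### C.1 A convex surrogate for short-range losses

**Lemma 10.** Let $h:\mathbb Z\to[-1,1]$ vanish outside $\{0,\dots,j\}$, where $j\ge1$, and let $0<\eta\le1$. There are a convex surrogate, a number $\gamma>0$ and estimates $\hat h(a,f)$ such that
$$\delta\phi(f,q)\le\gamma\quad\Longrightarrow\quad\big|\hat h(a,f)-\mathbb E_qh(d(a,y))\big|\le2\eta\ \text{ for all }a.$$
The quantities $D$, $M$ and $1/\gamma$ are at most $(2^jB/\eta)^{O(1)}$.

*Proof.* Set
$$\beta=\frac{\eta2^{-j}}4,\qquad r=j+\lceil\log_2(1/\beta)\rceil,\qquad\lambda=\frac{\beta^2}{8B},\qquad\kappa=\frac\lambda3.$$

**Step 1: features relative to a reference string.** For $b,y\in\Sigma^T$, let $X_b(y)$ contain the two tokens $t$ and $(t,y_t)$ for each position with $y_t\ne b_t$. Checking each position shows that
$$d(a,y)=d(a,b)+d(y,b)-|X_b(a)\cap X_b(y)|.$$
Use orthonormal vectors $e_{m,Z}$, indexed by $0\le m\le r$ and token sets $Z$. Define
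$$\psi_b(y)=2^{-r}\sum_{Z\subseteq X_b(y)}e_{d(y,b),Z}\quad\text{if }d(y,b)\le r,$$
and $\psi_b(y)=0$ otherwise. The sum has at most $4^r$ terms, so $\|\psi_b(y)\|\le1$.

For $a$ with $d(a,b)\le r-j$, put $h_m(i)=h(d(a,b)+m-i)$ and
$$\xi_b(a)=2^r\sum_{m=0}^r\ \sum_{Z\subseteq X_b(a)}\Delta^{|Z|}h_m(0)\,e_{m,Z},$$
where $\Delta$ is the forward difference. Since $|\Delta^{|Z|}h_m(0)|\le4^r$, we have $\|\xi_b(a)\|\le2^{4r}\sqrt{r+1}\le2^{5r}$.

Newton's formula says that $h_m(|X|)=\sum_{Z\subseteq X}\Delta^{|Z|}h_m(0)$ for every finite set $X$. It gives
$$\langle\xi_b(a),\psi_b(y)\rangle=h(d(a,y))\qquad\text{whenever }d(a,b)\le r-j.\tag{11}$$
This includes the case $d(y,b)>r$, where $d(a,y)>j$ and both sides vanish.

**Step 2: the surrogate.** Let $e_*$ and $(e_\sigma)_{\sigma\in\Sigma}$ be orthonormal. The unit vectors $\omega(y)=\bigotimes_t\big((e_*+e_{y_t})/\sqrt2\big)$ satisfy $\langle\omega(a),\omega(y)\rangle=2^{-d(a,y)}$. Define
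$$\Lambda(\theta)=\ln\sum_be^{\langle\theta,\omega(b)\rangle},\qquad p_\theta(b)=e^{\langle\theta,\omega(b)\rangle-\Lambda(\theta)},\qquad\Psi(\theta,y)=\big(\sqrt{p_\theta(b)}\,\psi_b(y)\big)_{b\in\Sigma^T}.$$
Then $\|\Psi\|\le1$. On the set of $f=(\theta,u)$ with $\|\theta\|\le2\sqrt{B/\lambda}$ and $\|u\|\le1$, let
$$\Phi(f,y)=\Lambda(\theta)-\langle\theta,\omega(y)\rangle+\frac\lambda2\|\theta\|^2+\frac\kappa2\|u-\Psi(\theta,y)\|^2.$$

To check convexity, differentiate along a direction $(\dot\theta,\dot u)$. Let $J(b)$ be $\langle\dot\theta,\omega(b)\rangle$ centered under $p_\theta$. Then $|J|\le2\|\dot\theta\|$ and $\mathbb E_{p_\theta}J^2\le\|\dot\theta\|^2$. Direct differentiation gives
$$(\sqrt{p_\theta})'=\tfrac12J\sqrt{p_\theta},\qquad(\sqrt{p_\theta})''=\big(\tfrac14J^2-\tfrac12\mathbb E_{p_\theta}J^2\big)\sqrt{p_\theta}.$$
Hence $\|\Psi'\|\le\|\dot\theta\|/2$ and $\|\Psi''\|\le\|\dot\theta\|^2$. Since $\Lambda$ is convex and $\|u-\Psi\|\le2$,
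$$\Phi''\ge\lambda\|\dot\theta\|^2+\kappa\|\dot u-\Psi'\|^2-2\kappa\|\dot\theta\|^2\ge\frac\kappa2\big(\|\dot\theta\|^2+\|\dot u\|^2\big).$$
Here we used $\|\dot u-\Psi'\|^2\ge\frac12\|\dot u\|^2-\|\Psi'\|^2$. Thus $\Phi$ is $(\kappa/2)$-strongly convex. Its constants satisfy $D\le2\sqrt{B/\lambda}+1$ and $M\le2+2\sqrt{B\lambda}+3\kappa\le3$.

**Step 3: approximate minimizers.** Let $(\theta^*,u^*)$ minimize $\phi(\cdot,q)$. Minimization over $u$ gives $u^*=\mathbb E_q\Psi(\theta^*,y)$. We have $\Phi\ge\lambda\|\theta\|^2/2$ everywhere and $\Phi\le B$ at the origin. Hence $\|\theta^*\|\le\sqrt{2B/\lambda}$, and the constraint on $\theta$ is inactive. Stationarity in $\theta$ gives
$$\|\mathbb E_{p_{\theta^*}}\omega-\mathbb E_q\omega\|\le\lambda\|\theta^*\|+\kappa\le\beta.$$

Put $\zeta=\eta\beta2^{-5r}/2$ and $\gamma=\kappa\zeta^2/4$. If $\delta\phi(f,q)\le\gamma$, strong convexity places $f$ within distance $\zeta$ of the minimizer. The map $\theta\mapsto\mathbb E_{p_\theta}\omega$ is $1$-Lipschitz, because its derivative is the covariance of a unit vector. The map $\Psi(\cdot,y)$ is $\frac12$-Lipschitz. Therefore
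$$\|\mathbb E_{p_\theta}\omega-\mathbb E_q\omega\|\le2\beta,\qquad\|u-\mathbb E_q\Psi(\theta,y)\|\le\eta\beta2^{-5r}.\tag{12}$$

**Step 4: the estimates.** With sums over all $b$ such that $d(a,b)\le r-j$, define
$$m(a)=\sum_bp_\theta(b),\qquad n(a)=\sum_b\sqrt{p_\theta(b)}\,\langle\xi_b(a),u_b\rangle,\qquad\hat h(a,f)=\frac{n(a)}{\max\{m(a),\beta\}}.$$
Write $\bar h(a)=\mathbb E_qh(d(a,y))$. As a linear function of $u$, the quantity $n(a)$ has norm at most $2^{5r}$. So (11) and (12) give
$$|n(a)-m(a)\bar h(a)|\le\eta\beta.$$
If $m(a)\ge\beta$, the estimation error is at most $\eta$.

If $m(a)<\beta$, then $\mathbb E_{p_\theta}2^{-d(a,b)}\le m(a)+2^{-(r-j)}<2\beta$. Taking the inner product with $\omega(a)$ in (12) gives $\mathbb E_q2^{-d(a,y)}<4\beta=\eta2^{-j}$. Thus $d(a,y)\le j$ has probability less than $\eta$ under $q$, and $|\bar h(a)|<\eta$. The error is then at most $\eta+(1-m(a)/\beta)|\bar h(a)|\le2\eta$.

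Finally, $2^r\le2^{2j+3}/\eta$, which gives the claimed bounds on the constants. ∎

### C.2 Proof of Theorem 8

If $T<4v$, the upper bound in (4) is already $2^{O(v)}$. Assume $T\ge4v$.

**Splitting the loss.** By symmetry, $c(S)=c_{|S|}$. The family of all sets of size $i$ shatters a set of size $\min\{i,T-i\}$. Hence $c_i=0$ for $v<i<T-v$. The polynomial
$$P(m)=\sum_{i=0}^vc_i\binom mi$$
therefore equals the loss whenever the number $m$ of correct positions is less than $T-v$.

Interpolate $P$ at the points $0,\sigma,\dots,v\sigma$, where $\sigma=\lfloor T/(2v)\rfloor\ge T/(4v)$. These points are at most $T/2$, so $|P|\le1$ at each of them. For complex $x$ with $|x|\le2T$, Lagrange's formula gives
$$|P(x)|\le\sum_{i=0}^v\frac{(3T)^v}{\sigma^v\,i!\,(v-i)!}\le(24e)^v=:\Gamma.$$
By the mean value theorem for finite differences, $c_i=\Delta^iP(0)=P^{(i)}(x_i)$ for some $x_i\in[0,i]$. Cauchy's estimate on a circle of radius $T$ gives $|c_i|\le i!\,\Gamma/T^i$, so $|c_i|\binom Ti\le\Gamma$. We obtain
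$$L(a,y)=P(|I(a,y)|)+(1+\Gamma)\,h(d(a,y)).$$
The first term has weight at most $v\Gamma$, and $h$ satisfies the hypothesis of Lemma 10 with $j=v$.

**Combining two surrogates.** For the first term, use (3), omitting it if $P$ is constant. By Cauchy–Schwarz, $c_0-\langle F_a,f\rangle$ estimates the expectation of this term within $\sqrt{2v\Gamma\,\delta\phi}$, for every $a$. For the second term, use Lemma 10 with $\eta=\varepsilon/(32(1+\Gamma))$.

Add the two surrogates on the product of their domains, so that their excess risks add. Predict a minimizer of the total estimated risk. If the total excess is at most
$$\gamma':=\min\{\gamma,\ \varepsilon^2/(512v\Gamma)\},$$
then each of the two terms is estimated within $\varepsilon/16$. The excess task risk is then at most $\varepsilon/4$. Hence $H(\varepsilon/2)\ge\gamma'$, and
$$\check H(t)=\gamma'\max\{t-\varepsilon/2,\,0\}$$
is a convex non-decreasing lower bound on $[0,1]$. Substitution into (2) proves the upper bound.

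**The equivalences.** The upper bound gives 2 ⇒ 1, and Theorem 4 gives 1 ⇒ 2. The polynomial $P$ gives 2 ⇒ 3. Under item 3, we have $c_i=0$ for $j<i<T-j$. Every trace on a set $V$ then has size at most $j$ or at least $|V|-j$. Hence $v\le2j+1$, which gives 3 ⇒ 2. ∎

## D Finite-state losses

We prove Theorem 9. By Theorem 4, it suffices to show that $v$ is either bounded or $\Omega(T)$ along an infinite sequence of lengths.

Identify sets with their indicator words. Expanding $A_{x_t}=A_0+x_t(A_1-A_0)$ in (6) shows that the Möbius coefficients of $G$ have the form
$$c(w)=\alpha^\top B_w\beta,\qquad B_w:=B_{w_1}\cdots B_{w_T}.$$
We may assume that $c$ is not identically zero. Choose a representation of this form with the smallest dimension $r$.

We use a standard observation (see [1]). For a vector $\xi$, the spans of $\{B_w\xi:|w|\le i\}$ grow strictly with $i$ until they are invariant under both matrices. The smallest invariant subspace containing $\xi$ is therefore spanned by words of length less than $r$. By minimality, the vectors $B_w\beta$ with $|w|<r$ span the whole space, and so do the vectors $B_w^\top\alpha$. Consequently,
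$$B_w\ne0\quad\Longrightarrow\quad c(uwu')\ne0\ \text{ for some }|u|,|u'|<r.\tag{13}$$

Choose a maximal chain of common invariant subspaces. In an adapted basis, $B_0$ and $B_1$ are block upper triangular, and each pair $(C_0,C_1)$ of diagonal blocks has no nontrivial common invariant subspace. Associate with this pair the language $\mathcal L=\{w:C_w\ne0\}$. It has two properties.

- It is closed under taking contiguous subwords.
- For any $w,w'\in\mathcal L$, there is a *connector* $u$ with $|u|<r$ and $wuw'\in\mathcal L$. Indeed, take $\xi\ne0$ in the range of $C_{w'}$. The vectors $C_u\xi$ with $|u|<r$ span the block, so $C_w$ cannot annihilate all of them.

**Case 1: some $\mathcal L$ contains $2r$ words of the same length $l$.** Any sequence of $m$ of these words can be joined by connectors into a word of $\mathcal L$. The result and the connector lengths together determine the sequence. We thus obtain at least $(2r)^m/r^{m-1}\ge2^m$ distinct words with $B_w\ne0$.

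By (13), at least $2^m/r^2$ words of length at most $Cm$ have a nonzero coefficient, where $C=l+3r$. For large $m$, at least $2^{m/2}$ of them share one length $T$. Then $m/2\le T\le Cm$, and
$$(eT/v)^v\ge|\mathcal S|\ge2^{T/(2C)}.$$
This forces $v=\Omega(T)$ for infinitely many $T$.

**Case 2: every $\mathcal L$ has fewer than $2r$ words of each length.** Let $\mathcal L'$ be the union of these languages and the two single letters. It is closed under contiguous subwords and has at most $4r^2$ words of each length.

Suppose $c(w)\ne0$, and expand the block triangular product $B_w$. Some term is nonzero. That term passes through at most $r$ diagonal blocks and spends one letter on each change of block. Thus $w$ is a concatenation of at most $2r$ words of $\mathcal L'$.

Fix a shattered set $V$ of size $v$. The pieces of $w$ split $V$ into consecutive groups, in at most $(v+1)^{2r}$ ways. For each nonempty group, the subword between its first and last positions lies in $\mathcal L'$, so it has at most $4r^2$ possible values. Counting traces, including that of $\emptyset$, gives
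$$2^v\le1+\big(4r^2(v+1)\big)^{2r}.$$
Hence $v$ is bounded independently of $T$. ∎

## E Block dimensions of the examples

**Interval losses.** Apart from $\emptyset$, the family $\mathcal S$ contains a single set for the 0-1 and block 0-1 losses, and the singletons for the Hamming loss. For $n$-gram and segment errors it contains only intervals, which cannot shatter three positions. The first three losses and the $n$-gram loss have $W\le1$.

**More than $j$ errors.** Let $m=T-j\ge1$. The Möbius coefficient of $[|I|\ge m]$ at $S$ is $(-1)^{|S|-m}\binom{|S|-1}{m-1}$ when $|S|\ge m$, and zero otherwise. Thus $\mathcal S=\{\emptyset\}\cup\{S:|S|\ge T-j\}$. This family shatters any $j+1$ positions and has no singleton trace on $j+2$ positions. Hence $v=j+1$, and $W\ge\binom Tj$.

**Losses with linear block dimension.** Fixing some positions to be correct or wrong cannot increase $v$, since every set in the expansion of the restricted function is a trace of $\mathcal S$. Let $x_i$ and $x_i'$ indicate that the free positions are correct.

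- *Longest run of errors.* Split the positions into triples. Fix the last position of each triple, and any leftover positions, to be correct. Fix exactly one error in the first triple. The count becomes $2-\prod_i(x_i+x_i'-x_ix_i')$, with one factor for each remaining triple. Its monomials shatter the variables $x_i$.
- *Longest correct run.* Fix all even positions to be wrong. The run length becomes $1-\prod_i(1-x_i)$, which contains every nonempty monomial in the free variables.
- *Worse half.* Fix $T/2-1$ errors in the second half. The count becomes $T/2-1+\prod_{i\le T/2}(1-x_i)$, which contains every nonempty monomial in the first half.
- *Arbitrary annotated subset.* Every subset of $[T]$ belongs to $\mathcal S$, so $v=T$.
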